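# Sharp forward error exponents for the extended cyclic reduction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended cyclic reduction algorithm of Swarztrauber solves separable block-tridiagonal systems from stored zeros of matrix polynomials, which it uses in pairs. Diao, Hu and Ma proposed an arrangement of these pairs, bounded the errors of the inner recurrences, and left open whether their choice is the best one. This paper determines the worst-case forward error of the whole algorithm for a fixed number $n\ge7$ of block rows, when the two underlying tridiagonal matrices are symmetric with spectra in $[\tau,1]$. Let $u$ be the unit roundoff. With the proposed arrangement the error is of order $u\tau^{-2}$, even for correctly rounded zeros. No arrangement does better if the zeros have only absolute accuracy $O(u)$. For correctly rounded zeros the best possible order is $u\tau^{-3/2}$, and a different pairing attains it. In particular, no arrangement is forward stable. The upper bounds hold whenever they are small. The lower bounds hold when $\tau$ and $u/\tau$ are small, and concern the errors actually committed in round-to-nearest binary arithmetic without underflow or overflow.

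## 1. Introduction

Cyclic reduction is one of the classical fast direct methods for the discrete Poisson equation [3]. Swarztrauber [12] generalized it to separable elliptic equations. The resulting extended cyclic reduction (ECR) algorithm is part of FISHPACK and also underlies fast Legendre–Galerkin solvers [11]. It solves
$$\mathcal TX=Y,\qquad \mathcal T=I\otimes B+R\otimes I, \tag{1.1}$$
where $B\in\mathbb R^{m\times m}$ and $R\in\mathbb R^{n\times n}$ are tridiagonal and $n=2^k-1$. The blocks of the reduced systems are never formed. They are rational functions of $B$, and are applied one factor at a time from a table of zeros.

The rounding errors of cyclic reduction have been studied in several settings. For the Poisson equation, stable variants were analysed in [3, 10] and the order of the factors was discussed in [9]. Amodio and Mazzia [1] treated diagonally dominant tridiagonal systems, Yalamov and Pavlov [14] the block algorithm, and Neuenhofen [8] a Cholesky-based form. For block LU factorization of a positive definite matrix with condition number $\kappa$, Demmel, Higham and Schreiber [4] proved a backward error bound of order $u\sqrt\kappa$. These works concern constant coefficients or explicitly formed blocks, and do not cover the ECR algorithm.

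The closest earlier work is that of Diao, Hu and Ma [5]. They identified the zeros with eigenvalues of principal submatrices of $-R$, computed them by bisection [2] to absolute accuracy $\frac{15}2u$, fixed an arrangement of the zeros in pairs, and bounded the errors of the two recurrences from which the algorithm is built. Their conditions are the following, with $\tau=u^{1-\epsilon}$ and $0<\epsilon<1$.

1. $B$ and $R$ are symmetric, and no subdiagonal entry of $R$ vanishes.
2. $\lambda_{\min}(B)\ge\tau$, $\lambda_{\min}(R)\ge\tau$, $\|B\|_2\le1$ and $\|R\|_\infty\le1$.

The class of such systems, with $m$ arbitrary, is denoted by $\mathcal S(n,\tau)$. On it $\kappa_2(\mathcal T)\le\tau^{-1}$, so a forward stable method has relative error of order $u/\tau$. The analysis in [5] takes $\epsilon=\frac12$. It does not follow the local errors through to the solution, and [5, Remark 4.1] leaves the optimality of the arrangement undecided. The aim of this paper is to find how far such an analysis can go.

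There are three main contributions. The lower bounds assume that $\tau$ and $u/\tau$ are small.

(i) The arrangement of [5] can produce a relative error $cu\tau^{-2}$, even with correctly rounded zeros and a diagonally dominant $R$ of order $7$. This happens for *every* positive definite tridiagonal $B$ whose norm is below an absolute constant, with $\tau=\lambda_{\min}(B)$ (Theorem 4.1).

(ii) *Every* arrangement, even one chosen from the data, has worst-case error at least $cu\tau^{-2}$ under the accuracy of the zeros assumed in [5], and at least $cu\tau^{-3/2}$ with correctly rounded zeros (Theorems 4.2 and 4.3).

(iii) Both exponents are attained. The arrangement of [5] has error at most $Cnu\tau^{-2}$. A second pairing, with correctly rounded zeros, has error at most $Cnu\tau^{-3/2}$. Each bound holds when it is sufficiently small (Theorem 3.1).

Consequently, for fixed $n\ge7$, the worst-case error of the algorithm of [5] tends to zero with $u$ exactly when $\epsilon>\frac12$. With correctly rounded zeros, the best arrangement extends this range to exactly $\epsilon>\frac13$ (Theorem 4.4).

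The lower bounds rest on the observation that certain roundings erase information on which the exact result depends. A counting argument then yields a large error without any assumption on the signs of the rounding errors. The exponent $\frac32$ comes from multipliers of size $\sqrt\kappa$, the mechanism identified for block LU factorization in [4].

Section 2 describes the algorithm and its rational functions. Section 3 gives the forward error analysis. Section 4 constructs the systems which show that this analysis is sharp in $\tau$.

## 2. The extended cyclic reduction algorithm

Arithmetic is binary with rounding to nearest, denoted by $\mathrm{fl}$, and with unbounded exponent range. The entries of $B$, $R$ and $Y$ are floating-point numbers. Norms are $2$-norms, $\beta=\lambda_{\min}(B)$, and hats mark computed quantities. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. The ratio $u/\tau$ is always below a sufficiently small constant.

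### 2.1. Overview and implementation

Let $R$ have diagonal entries $b_i$ and off-diagonal entries $R_{i-1,i}=R_{i,i-1}=-a_i$, and put $a_1=a_{n+1}=0$. Changes of sign commute with rounding, so we may assume $a_2,\dots,a_n>0$.

An index $j$ has *level* $r$ if it is an odd multiple of $2^r$. In that case let $j^\pm=j\pm2^r$, and write $i\sim j$ if $i\in\{j^-,j^+\}$ and $1\le i\le n$. Let $R[s:t]$ be the principal submatrix on rows $s,\dots,t$. For $s<t$ define
$$P_{s,t}(z)=\det\big(zI+R[s+1:t-1]\big),\qquad g_j=\frac{P_{j^-,j}P_{j,j^+}}{P_{j^-,j^+}},\qquad f_{st}=f_{ts}=\frac{a_{s+1}\cdots a_t}{P_{s,t}},$$
where an empty determinant equals $1$. By [5, Theorem 3.1], Swarztrauber's matrix polynomial $B_j^{(r)}$ is $(-1)^rP_{j^-,j^+}(B)$. Up to signs, the algorithm therefore has the following phases.

**(0) Preprocessing.** Store the eigenvalues of every $R[j^-+1:j^+-1]$. These positive numbers are the zeros of $P_{j^-,j^+}$ with the sign reversed, and are called the zeros below.

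**(1) Reduction.** Let $p_i^{(0)}=y_i$. For $r=0,\dots,k-2$, compute $q_j=g_j(B)p_j^{(r)}$ for all $j$ of level $r$. For all $i$ of higher level compute
$$p_i^{(r+1)}=p_i^{(r)}+\sum_{j=i\pm2^r}f_{ij}(B)q_j. \tag{2.1}$$

**(2) Back-substitution.** For $r=k-1,\dots,0$ and all $j$ of level $r$, compute
$$x_j=g_j(B)\Big[p_j^{(r)}+\sum_{i\sim j}f_{ij}(B)x_i\Big]. \tag{2.2}$$

Stored zeros carry a tilde. A table of zeros is *admissible* if every entry is within $\frac{15}2u$ of its exact value, as in [5]. It is *correctly rounded* if $\tilde\mu=\mathrm{fl}(\mu)$ for every entry.

The matrix $f_{ij}(B)$ is applied by shifted solves and scalar multiplications, in any order. Every shifted solve forms $\mathrm{fl}(B+\tilde\mu I)$ and uses Gaussian elimination without pivoting.

For $g_j$, let $N=2^{r+1}-1$. Denote the zeros of the denominator by $\mu_\ell$ and those of the numerator by $\lambda_\ell$. They interlace:
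$$\tau\le\mu_1\le\lambda_1\le\mu_2\le\dots\le\lambda_{N-1}\le\mu_N\le1.$$
A *pairing* is an injection $\sigma_j:\{1,\dots,N-1\}\to\{1,\dots,N\}$. It writes $g_j$ as the product of the factors $(z+\lambda_\ell)/(z+\mu_{\sigma_j(\ell)})$ and one unpaired factor $1/(z+\mu)$. As in [5, 12], a paired factor $F(z)=(z+\lambda)/(z+\mu)$ is applied by
$$(B+\mu I)\delta=(\lambda-\mu)w,\qquad F(B)w=w+\delta. \tag{2.3}$$
An *arrangement* consists of a pairing and an order of the factors for every $j$. Two choices are singled out.

- The *shifted arrangement* is that of [5]. It has $\sigma_j(\ell)=\ell+1$, takes the pairs by increasing $\ell$, and applies $1/(z+\mu_1)$ last.
- The *aligned pairing* is $\sigma_j(\ell)=\ell$ for all $j$, with the factors in any order.

### 2.2. Results on the rational functions $g_j$ and $f_{ij}$

For $z\ge\beta$ let $T=T(z)=zI+R$, and let $T_J$ be its principal submatrix on an index set $J$. Each $T_J$ is positive definite with nonpositive off-diagonal entries. Hence the entries of $T_J^{-1}$ are nonnegative and nonincreasing in $z$.

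Let $I_j=\{j^-+1,\dots,j^+-1\}$. Cramer's rule gives $g_j=(T_{I_j}^{-1})_{jj}$. With $e_i$ the coordinate vectors, put
$$d_j=1/g_j,\qquad \psi_i=T^{-1}e_i,\qquad h_j=d_jT_{I_j}^{-1}e_j,$$
where $h_j$ is extended by zeros. Then $h_j(j)=1$. On the right half $J=\{j+1,\dots,j^+-1\}$ of $I_j$ one has $h_j=a_{j+1}T_J^{-1}e_{j+1}$, and similarly on the left half. It follows that
$$Th_j=d_je_j-\sum_{i\sim j}f_{ij}e_i, \tag{2.4}$$
$$d_j=h_j^{\mathrm T}Th_j=\min\{x^{\mathrm T}Tx:\ x(j)=1,\ \operatorname{supp}x\subset I_j\}. \tag{2.5}$$

The functions $g_j$, $f_{ij}$ and the entries of $\psi_i$, $h_j$ are nonnegative and nonincreasing. Substituting $B$ for $z$ thus gives operators of norms $g_j(\beta)$, $f_{ij}(\beta)$, $\|\psi_i(\beta)\|$ and $\|h_j(\beta)\|$. *From now on an omitted argument is $\beta$*, and $H_j=\|h_j(\beta)\|\ge1$.

The reduction phase is block Gaussian elimination. Let $S_r$ be the Schur complement of $\mathcal T$ on the block rows divisible by $2^r$. Then $\|S_r\|\le2$, and $p^{(r)}$ is $S_r$ times the corresponding part of $X$. By (2.4), a row $j$ of level $r$ in $S_r$ has diagonal block $d_j(B)$ and off-diagonal blocks $-f_{ij}(B)$, $i\sim j$.

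**Lemma 2.1.** *Let $\beta\le z\le1$, and let $i\sim j$ wherever $i$ occurs. Then*

(a) $g_jH_j^2\le\tau^{-1}$, $\;d_j(z)\le2$, $\;f_{ij}(z)^2g_j(z)\le2$;

(b) $-g_j'/g_j=g_jH_j^2$, $\;d_j(z)\le d_j+(z-\beta)H_j^2$;

(c) $\|\psi_i\|f_{ij}g_jH_j\le\tau^{-1}$;

(d) $\|\psi_i\|\,|f_{ij}'|\le H_j\tau^{-1}$, $\;|f_{ij}'|\le H_j\tau^{-1/2}$.

*Proof.* By (2.5), $d_j\ge2\tau H_j^2$ and $d_j(z)\le T(z)_{jj}\le2$. Positivity of the principal minor on $\{i,j\}$ of the Schur complement of $T(z)$ gives $f_{ij}(z)^2\le2d_j(z)$. This proves (a). For (b), use $-g_j'=\|T_{I_j}^{-1}e_j\|^2$, and insert $h_j(\beta)$ into the minimum (2.5) at $z$.

For (c) and (d), assume by symmetry that $i=j^+$. If the right half $J$ is nonempty, put $\bar h=a_iT_J^{-1}e_{i-1}$. The rows in $J$ of $T\psi_s=e_s$ show that
$$\psi_s\ge\psi_s(j)h_j+\psi_s(i)\bar h\quad\text{on }J.$$
The same argument on the left half gives $\psi_s\ge\psi_s(j)h_j$ there. Therefore $T^{-1}\ge h_j\psi_j^{\mathrm T}$ and $T^{-1}\ge\bar h\psi_i^{\mathrm T}$ entrywise, the first also when $J$ is empty. Hence
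$$H_j\|\psi_j\|\le\tau^{-1},\qquad \|\bar h\|\,\|\psi_i\|\le\tau^{-1}.$$
Multiplying (2.4) by $g_jT^{-1}$ gives $f_{ij}g_j\psi_i\le\psi_j$, and (c) follows.

If $J$ is empty, then $f_{ij}'=0$. Otherwise $f_{ij}=a_{j+1}a_i(T_J^{-1})_{j+1,i-1}$, so $|f_{ij}'|=h_j^{\mathrm T}\bar h\le H_j\|\bar h\|$. Finally,
$$2\tau\|\bar h\|^2\le\bar h^{\mathrm T}T_J\bar h=a_i^2(T_J^{-1})_{i-1,i-1}<T_{ii}\le2,$$
which proves (d). ∎

## 3. Forward error analysis of the ECR algorithm

The computed value of $F(B)w$ is written $\hat F[w]$, and similarly for $g_j$ and $f_{ij}$.

### 3.1. The error of one factor

**Lemma 3.1** ([7, Theorem 3.2]). *Let $A$ be symmetric positive definite and tridiagonal, and let $u$ be small enough for the computed pivots to be positive. Gaussian elimination for $Ax=w$ returns $\hat x$ with $(A+G)\hat x=w$ and $|G|\le\frac{4u+3u^2+u^3}{1-u}|A|$.*

The computed pivots have the signs of the exact pivots of a symmetric matrix within $O(u)|A|$ of $A$. The lemma therefore applies to all the shifted solves. Since $|A|$ and $A$ have the same norm, such a solve satisfies
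$$(B+\tilde\mu I+E)\hat x=w,\qquad\|E\|\le Cu(\|B\|+\tilde\mu). \tag{3.1}$$

**Lemma 3.2.** *Let the table be admissible.*

(a) *If $F(z)=1/(z+\mu)$, then $\|\hat F[w]-F(B)w\|\le CuF(\beta)\|(B+\mu I)^{-1}w\|$.*

(b) *If $F(z)=(z+\lambda)/(z+\mu)$, then*
$$\big\|(B+\mu I)(\hat F[w]-F(B)w)\big\|\le Cu\max\{1,F(\beta)\}\|w\|.$$

(c) *If in (b) $\lambda\ge\mu$ and the table is correctly rounded, then*
$$\|\hat F[w]-F(B)w\|\le CuF(\beta)\big(\|w\|+\theta\|(B+\mu I)^{-1}w\|\big),\qquad\theta=\frac{\lambda-\mu}{\beta+\lambda}.$$

*Proof.* Absorb $(\tilde\mu-\mu)I$ into $E$ in (3.1), so that $\|E\|\le Cu$. This gives (a). For (2.3) it gives
$$(B+\mu I+E)\hat\delta=(\lambda-\mu)w+\xi,\qquad\hat F[w]=w+\hat\delta+\zeta,$$
with $\|\xi\|\le Cu\|w\|$ and $\|\zeta\|\le u(\|w\|+\|\hat\delta\|)$. Hence
$$\hat F[w]-F(B)w=(B+\mu I)^{-1}(\xi-E\hat\delta)+\zeta,$$
$$\|\hat\delta\|\le2|\lambda-\mu|\,\|(B+\mu I)^{-1}w\|+\frac{2\|\xi\|}{\beta+\mu}.$$
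Part (b) follows because $|\lambda-\mu|/(\beta+\mu)\le\max\{1,F(\beta)\}$. In case (c), $\|\xi\|\le Cu\lambda\|w\|\le Cu(\beta+\mu)F(\beta)\|w\|$. Together with $(\lambda-\mu)/(\beta+\mu)=\theta F(\beta)$, this proves (c). ∎

For $m=1$, parts (a) and (b) show that every factor is applied with relative error $O(u/\tau)$. The relative error is $O(u)$ if the zeros in the factor are bounded below by a constant.

### 3.2. The errors of the two recurrences

**Lemma 3.3.** *Let $j$ have level $r$, let $2^ru/\tau$ be sufficiently small, and let the table be admissible. For $i\sim j$,*
$$\|\hat f_{ij}[w]-f_{ij}(B)w\|\le Cu(f_{ij}+|f_{ij}'|)\|w\|\le f_{ij}\|w\|. \tag{3.2}$$
*For the shifted arrangement, and for every arrangement if $m=1$,*
$$\|\hat g_j[w]-g_j(B)w\|\le C2^ru\tau^{-1}g_j\|w\|. \tag{3.3}$$
*For the aligned pairing and a correctly rounded table,*
$$\|\hat g_j[w]-g_j(B)w\|\le C2^ru\tau^{-1/2}g_jH_j\|g_j(B)^{1/2}w\|. \tag{3.4}$$

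*Proof.* The norms of the factors of $f_{ij}(B)$ have product $f_{ij}$. Relative to its norm, the factor with zero $\xi$ is applied with error $Cu/(\beta+\xi)$, and each of the $2^r$ scalar factors with error $u$. Since $2\tau\le\beta+\xi\le2$ and $\sum_\xi(\beta+\xi)^{-1}=|f_{ij}'|/f_{ij}$, this proves (3.2).

For $m=1$, (3.3) follows from the observation after Lemma 3.2. For the shifted arrangement let $F_\ell=(z+\lambda_\ell)/(z+\mu_{\ell+1})$, so that $0<F_\ell\le1$. By Lemma 3.2(b), the vectors computed in the paired steps have norm at most $2\|w\|$. Step $\ell$ commits an error $(B+\mu_{\ell+1}I)^{-1}s_\ell$ with $\|s_\ell\|\le Cu\|w\|$. Interlacing gives
$$0<\frac1{F_1(z)\cdots F_\ell(z)(z+\mu_{\ell+1})}=\frac1{z+\lambda_1}\prod_{\nu=2}^\ell\frac{z+\mu_\nu}{z+\lambda_\nu}\le\tau^{-1}.$$
Thus the paired steps are exact for an input $w+\phi$ with $\|\phi\|\le CNu\tau^{-1}\|w\|$. By Lemma 3.2(a), the last solve adds an error of at most $Cu\tau^{-1}\|g_j(B)(w+\phi)\|$. This proves (3.3).

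For the aligned pairing, assign $\theta=1$ to the unpaired factor. The bound of Lemma 3.2(c) then holds for all factors, with $0\le\theta\le1$. Logarithmic differentiation and Lemma 2.1(b) give
$$\sum_{\text{factors}}\frac{\theta}{\beta+\mu}=-\frac{g_j'}{g_j}=\frac{H_j^2}{d_j}.$$
Using Lemma 2.1(b) again, each factor satisfies
$$\frac{\theta^2d_j(z)}{(z+\mu)^2}\le\frac{\theta d_j}{(\beta+\mu)^2}+\frac{H_j^2}{z+\mu}\le\frac{H_j^2}\tau,\qquad\beta\le z\le1.$$
Since also $\|w\|\le\sqrt2\|g_j(B)^{1/2}w\|$, it follows that
$$\|w\|+\theta\|(B+\mu I)^{-1}w\|\le C\tau^{-1/2}H_j\|g_j(B)^{1/2}w\|=:L.$$
Let $\Pi_\ell$ be the product of the first $\ell$ factors applied, and let $D_\ell\Pi_\ell(\beta)$ be the norm of the error after them. All factors are positive and nonincreasing, so Lemma 3.2 gives $D_\ell\le(1+Cu/\tau)D_{\ell-1}+CuL$. Hence $D_N\le CNuL$, which is (3.4). ∎

### 3.3. The error of the whole algorithm

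**Theorem 3.1.** *Consider a system in $\mathcal S(n,\tau)$. Put $\eta=u\tau^{-2}$ for the shifted arrangement with an admissible table, and $\eta=u\tau^{-3/2}$ for the aligned pairing with a correctly rounded table. If $n\eta$ is below an absolute constant, then*
$$\|\hat X-X\|\le Cn\eta\|X\|.$$

*Proof.* In both cases Lemma 3.3 gives, for $j$ of level $r$,
$$\|\hat g_j[w]-g_j(B)w\|\le C2^r\eta\tau g_jH_j\|g_j(B)^{1/2}w\|. \tag{3.5}$$
For a block vector $Z$ let $|Z|_j=\|z_j\|+\sum_{i\sim j}\|z_i\|$. By the Cauchy–Schwarz inequality,
$$\sum_{j\text{ of level }r}2^r|Z|_j\le C\sqrt{2^rn}\,\|Z\|. \tag{3.6}$$

*Step 1. The reduction phase.* Define $\delta^{(r)}$, supported on the rows of level greater than $r$, by
$$\hat p_i^{(r+1)}=\hat p_i^{(r)}+\sum_{j=i\pm2^r}f_{ij}(B)g_j(B)\hat p_j^{(r)}+\delta_i^{(r)}.$$
Let $W_r=\mathcal T^{-1}(Y+\delta^{(0)}+\dots+\delta^{(r-1)})$, so $W_0=X$. Exact reduction of $\mathcal TW_r$ through $r$ levels gives $\hat p^{(r)}$. Therefore $\|\hat p^{(r)}\|\le2\|W_r\|$, and Lemma 2.1(a) gives $\|g_j(B)^{1/2}\hat p_j^{(r)}\|\le C|W_r|_j$ for $j$ of level $r$. By (3.5),
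$$\|\hat q_j-g_j(B)\hat p_j^{(r)}\|\le C2^r\eta\tau g_jH_j|W_r|_j,\qquad\|\hat q_j\|\le Cg_j^{1/2}|W_r|_j.$$
By (3.2), the computed term $\hat f_{ij}[\hat q_j]$ has norm at most $C|W_r|_j$. Its contribution to $\delta_i^{(r)}$ has norm at most
$$C\Big(2^r\eta\tau f_{ij}g_jH_j+u(f_{ij}+|f_{ij}'|)g_j^{1/2}\Big)|W_r|_j.$$
Applying $\mathcal T^{-1}$ multiplies this by at most $\|\psi_i\|\le\tau^{-1}$. By Lemma 2.1(a), (c) and (d), the result is at most
$$C(2^r\eta+u\tau^{-1}+u\tau^{-3/2})|W_r|_j\le C2^r\eta|W_r|_j.$$
The additions in (2.1) contribute a vector of norm at most $Cu\|W_r\|$ to $\delta^{(r)}$. With (3.6),
$$\|W_{r+1}-W_r\|\le C\sqrt{2^rn}\,\eta\|W_r\|. \tag{3.7}$$

*Step 2. The back-substitution phase.* Starting from the computed $\hat p_j^{(r)}$, let $Z_s$ be the result of performing (2.2) in floating-point arithmetic on the levels at least $s$, and exactly on the lower levels. Then $Z_k=W_{k-1}$ and $Z_0=\hat X$.

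Let $j$ have level $r$ and put $Z=Z_{r+1}$. The exact value of the bracket in (2.2) is $d_j(B)z_j$, and each of its terms has norm at most $C|Z|_j$. By (3.2) and Lemma 2.1(d), the computed bracket is
$$w=d_j(B)z_j+\zeta,\qquad\|\zeta\|\le Cu\tau^{-1/2}H_j|Z|_j.$$
Lemma 2.1(a) gives $\|g_j(B)^{1/2}w\|\le C|Z|_j$. Hence (3.5) yields $\|\hat x_j-z_j\|\le C2^r\eta\tau g_jH_j|Z|_j$.

Exact back-substitution propagates these errors as $Z_r-Z_{r+1}=\sum_jh_j(B)(\hat x_j-z_j)$. Since $\tau g_jH_j^2\le1$, (3.6) gives
$$\|Z_r-Z_{r+1}\|\le C\sqrt{2^rn}\,\eta\|Z_{r+1}\|. \tag{3.8}$$
Finally $\sum_{r<k}\sqrt{2^rn}\le Cn$, so (3.7) and (3.8) prove the theorem. ∎

## 4. The ECR algorithm for special systems

In Sections 4.1 and 4.2, $\tau$ is a power of two, and both $\tau$ and $u/\tau$ are sufficiently small.

### 4.1. Diagonally dominant systems

Fix $r\ge1$, put $j=2^r$ and $n=4j-1$, and fix $1\le\ell<j$. In this subsection constants and smallness conditions may depend on $r$. They are absolute when $r=1$.

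Let $\|B\|\le1$ and $\tau\le\beta<2\tau$, and let $v$ be a unit eigenvector of $B$ for $\beta$. Define $R$ by
$$a_i=\begin{cases}\frac18,&\ell+2\le i\le2j,\\ \tau,&\text{otherwise},\end{cases}\qquad b_i=2\tau+a_i+a_{i+1}\qquad(2\le i\le n), \tag{4.1}$$
and let $b_1$ be a floating-point number in $[3\tau,3\tau+u]$. This is the difference matrix of a layered medium. It is strictly diagonally dominant, $\lambda_{\min}(R)\ge2\tau$ and $\|R\|_\infty\le1$.

One has $\|R[1:\ell]\|\le7\tau$. The quadratic form of $R$ dominates $\frac18\sum_{i=\ell+2}^{2j}(x_i-x_{i-1})^2$, so $\lambda_{\min}(R[\ell+1:2j-1])\ge c$. By Cauchy's interlacing theorem, the zeros belonging to $g_j$ satisfy
$$\lambda_\ell\le7\tau,\qquad\mu_{\ell+1}\ge c. \tag{4.2}$$
The same domination, together with (2.5), gives for $f=f_{2j,j}$
$$\tfrac12\le g_j\le C,\qquad c\le f\le C,\qquad|f'|\le C. \tag{4.3}$$
Diagonal dominance gives $0\le h_j\le1$. Inserting the indicator vector of $\{\ell+1,\dots,2j\}$ into (2.5) gives
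$$g_{2j}\ge c/\tau. \tag{4.4}$$

For a floating-point vector $w$ with $0<\|w\|\le2$, take the right-hand side
$$y_j=w,\qquad y_{2j}=-\mathrm{fl}\big(f(B)g_j(B)w\big),\qquad y_i=0\ \text{ otherwise}, \tag{4.5}$$
where the exact vector $f(B)g_j(B)w$ is rounded once.

**Lemma 4.1.** *Let the table be admissible, and suppose that $m=1$ or that the arrangement is shifted. Put $\Delta=\hat g_j[w]-g_j(B)w$. Suppose that $|v^{\mathrm T}\Delta|\ge\gamma u/\tau$ with $\gamma>0$, and that $\tau$ and $u/\tau$ are small in terms of $r$ and $\gamma$. Then*
$$\|\hat X-X\|\ge c\gamma u\tau^{-2}\|X\|.$$

*Proof.* By (2.4), $\mathcal Th_j(B)g_j(B)w=Y+O(u)$. Hence $\|X\|\le C$ and $\|x_{2j}\|\le Cu/\tau$.

The reduction steps below level $r$ act on zero vectors. At level $r$, $\hat q_j=\hat g_j[w]$ and $\hat q_{3j}=0$. By (3.3), $\|\Delta\|\le Cu/\tau$. By (3.2) and (4.3), the computed bracket in (2.2) for the middle row $2j$ is
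$$\hat p=f(B)\Delta+O(u). \tag{4.6}$$
Thus $|v^{\mathrm T}\hat p|\ge c\gamma u/\tau$ and $\|\hat p\|\le Cu/\tau$. Applying (3.3) to $g_{2j}$ gives
$$v^{\mathrm T}\hat x_{2j}=g_{2j}\big(v^{\mathrm T}\hat p+O(u^2/\tau^2)\big).$$
By (4.4) this has modulus at least $c\gamma u\tau^{-2}$, which dominates $\|x_{2j}\|$. ∎

When $r=\ell=1$, the zeros of $g_2$ come from $R[1:3]$, and $\lambda_1=b_1$, $\lambda_2=b_3$. Since $\lambda_{\min}(R[2:3])\ge c$ and $a_2=\tau$, the last two components of the unit eigenvector for $\mu_1$ are $O(\tau)$. The derivative of $\mu_1$ with respect to $b_1$ is the square of the first component. Therefore
$$2\tau\le\mu_1\le b_1,\qquad\tfrac12\le\frac{\partial\mu_1}{\partial b_1}\le1. \tag{4.7}$$

**Theorem 4.1.** *There are absolute constants $c_0,C_0,c>0$ with the following property. Let $B$ be a symmetric positive definite tridiagonal matrix of any order, with $\|B\|\le c_0$ and $\beta\ge C_0u$. Then there is a system in $\mathcal S(7,\beta)$, with this $B$ and a strictly diagonally dominant $R$, for which the shifted arrangement and the correctly rounded table give*
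$$\|\hat X-X\|\ge cu\beta^{-2}\|X\|.$$

*Proof.* Take the power of two $\tau\le\beta<2\tau$, and let $r=\ell=1$ and $w=\mathrm{fl}(v)$. The two paired steps of $\hat g_2[w]$ depend on $b_1$ only through
$$\big(\tilde\mu_2,\ \tilde\mu_3,\ \mathrm{fl}(b_1-\tilde\mu_2)\big).$$
As $b_1$ ranges over $[3\tau,3\tau+u]$, these floating-point numbers have modulus at least $c$ and vary by $O(u)$. The triple therefore takes at most $K$ values, where $K$ is an absolute constant which may be taken to be a power of two.

The $K+1$ numbers $3\tau+iu/K$, $0\le i\le K$, are floating-point numbers if $4K\tau\le1$. Two of them give the same triple. Mark the quantities belonging to the second by a star. In the two computations the last solve has *the same* right-hand side, so (3.1) gives
$$(B+\tilde\mu_1I+E)\hat q_2=(B+\tilde\mu_1^*I+E^*)\hat q_2^*,\qquad\|E\|,\|E^*\|\le Cc_0u.$$
By (3.3) and (4.3), both computed vectors are bounded and $v^{\mathrm T}\hat q_2^*\ge\frac13$. Multiplication by $v^{\mathrm T}$ gives
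$$(\beta+\tilde\mu_1)\,v^{\mathrm T}(\hat q_2-\hat q_2^*)=(\tilde\mu_1^*-\tilde\mu_1)\,v^{\mathrm T}\hat q_2^*+O(c_0u).$$
By (4.7), $|\tilde\mu_1^*-\tilde\mu_1|\ge u/(2K)-8u\tau\ge u/(4K)$. For small $c_0$ it follows that $|v^{\mathrm T}(\hat q_2-\hat q_2^*)|\ge cu/\tau$.

On the other hand, $d_2(z)$ depends on $b_1$ only through the term $-\tau^2/(z+b_1)$, which changes by at most $u$. By (4.3), the two exact vectors $g_2(B)w$ differ by $O(u)$. Hence $|v^{\mathrm T}\Delta|\ge cu/\tau$ for one of the two values of $b_1$, and Lemma 4.1 applies. ∎

For example, let $B$ be a fixed small power of two times $\operatorname{tridiag}(-1,2,-1)$, with $um^2$ small. The error in Theorem 4.1 is then at least $cum^4$, although $\kappa_2(\mathcal T)=O(m^2)$.

**Theorem 4.2.** *Let $m=1$ and $B=[\tau]$, let $R$ be given by (4.1), and fix any admissible table. There is one right-hand side for which*
$$\|\hat X-X\|\ge cu\tau^{-2}\|X\|$$
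*in both of the following cases, with $c$ depending only on $r$.*

(a) *The arrangement satisfies $\sigma_j(\ell)>\ell$.*

(b) *The arrangement is arbitrary, $r=\ell=1$, and the stored zeros of $g_2$ satisfy $\tilde\lambda_1=b_1$ and $|\tilde\mu_1-\mu_1|\ge u/20$.*

*Proof.* Let $w$ range over the floating-point numbers in $[1,2]$, and fix an arrangement with $\sigma_j(\ell)>\ell$. By (4.2), the factor $F$ containing $\lambda_\ell$ satisfies $0<F(\beta)\le C\tau$. Let $\Pi>0$ be the product of the values at $\beta$ of the factors applied before it.

Every factor is applied with relative error $O(u/\tau)$. Hence the input $\hat w$ of $F$ lies in $[\Pi/2,3\Pi]$, and in (2.3)
$$|\hat w+\hat\delta|\le C\tau\Pi.$$
Both $\hat w$ and $\hat\delta$ are thus floating-point numbers of modulus at least $\Pi/4$. All such numbers are integer multiples of a fixed power of two that is at least $u\Pi/4$. So $\hat w+\hat\delta$ takes at most $C\tau/u$ values as $w$ varies, and it determines $\hat g_j[w]$.

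The number of arrangements of $g_j$ depends only on $r$. The set $V$ of all values $\hat g_j[w]$, over all $w$ and all arrangements in (a), therefore has at most $C\tau/u$ elements. Some point of $[g_j,2g_j]$ is then at distance at least $cu/\tau$ from $V$. The exact values $g_jw$ are $O(u)$-dense in this interval. Hence one $w$ gives $|\Delta|\ge cu/\tau$ for all these arrangements, and Lemma 4.1 proves (a).

For (b) it remains to treat $\sigma_2(1)=1$. Both $\tau+b_1$ and $\tau+\tilde\mu_1$ lie in $[2\tau,5\tau]$. The step (2.3) for this pair therefore multiplies by $(\tau+b_1)/(\tau+\tilde\mu_1)$ with relative error $O(u)$. The other two factors contain only zeros of size at least $c$, and also have relative error $O(u)$. Thus, for every $w$,
$$\frac{\hat g_2[w]}{g_2w}=\frac{\tau+\mu_1}{\tau+\tilde\mu_1}+O(u).$$
This differs from $1$ by at least $u/(100\tau)-O(u)$, and Lemma 4.1 applies again. ∎

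**Remark 4.1.** Suppose that a pairing differs from the aligned one at one of its first $2^r-1$ places. Then $\sigma_j(\ell)>\ell$ at the first such place, so case (a) applies.

**Remark 4.2.** The error in $\mu_1$ required in (b) does occur with bisection. The Gershgorin interval of $R[1:3]$ is $[2\tau,2\tau+\frac38]$ for all allowed $b_1$. Suppose it is halved until the bracket has length at most $u$, and the midpoint is returned. The possible outputs near $\mu_1$ form a fixed set with gaps larger than $u/3$. By (4.7), $\mu_1$ sweeps an interval of length at least $u/2$ in steps of size $O(u\tau)$ as $b_1$ varies. So $|\tilde\mu_1-\mu_1|\ge u/20$ for some $b_1$.

### 4.2. A system on which every arrangement loses accuracy

Correctly rounded zeros remove the error used in Theorem 4.2(b). They are, however, rounded again when they are added to the diagonal of $B$. To exploit this, let
$$B=\begin{bmatrix}\frac14+\tau&-\frac14\\-\frac14&\frac14+\tau\end{bmatrix},\qquad v=\begin{bmatrix}1\\1\end{bmatrix},\qquad Bv=\tau v. \tag{4.8}$$

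**Lemma 4.2.** *Let $\tau\le\nu\le\frac18$ be such that $\frac14+\tau+\nu$ is a floating-point number. There is $\nu^\circ=\nu+O(u)$ such that, for every right-hand side $w$, Gaussian elimination with $B+\nu I$ returns*
$$(B+\nu^\circ I)^{-1}w+O(u\|w\|/\nu).$$

The proof is given in Appendix A.

**Theorem 4.3.** *There is a system in $\mathcal S(3,\tau)$, with $B$ given by (4.8), for which the correctly rounded table and every arrangement give*
$$\|\hat X-X\|\ge cu\tau^{-3/2}\|X\|.$$

*Proof.* Let $\rho\le\frac1{32}$ be a small power of two, to be fixed as an absolute constant, and let $\tau/\rho$ be small. The constants in $O(\cdot)$ below do not depend on $\rho$.

*Step 1. A family of systems.* For $0\le t\le u/8$ put
$$\mu_1=2\tau+t,\quad\lambda_1=5\tau,\quad\mu_2=\rho,\quad\lambda_2=2\rho,\quad\mu_3=3\rho.$$
Let $b_1=\lambda_1$, $b_2=2\rho-3\tau+t$, $b_3=\lambda_2$, and
$$a_2^2=\frac{(\lambda_1-\mu_1)(\mu_2-\lambda_1)(\mu_3-\lambda_1)}{\lambda_2-\lambda_1},\qquad a_3^2=\frac{(\lambda_2-\mu_1)(\lambda_2-\mu_2)(\mu_3-\lambda_2)}{\lambda_2-\lambda_1}.$$
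Then $\rho\tau\le a_2^2\le C\rho\tau$ and $a_3\le C\rho$. Expansion in partial fractions shows that
$$d_2(z)=z+b_2-\frac{a_2^2}{z+\lambda_1}-\frac{a_3^2}{z+\lambda_2}=\frac{(z+\mu_1)(z+\mu_2)(z+\mu_3)}{(z+\lambda_1)(z+\lambda_2)}. \tag{4.9}$$

Let $R$ be obtained by rounding these entries. Its eigenvalues, and the stored zeros, are within $O(\rho u)$ of the nominal values above, to which $\mu_i$ and $\lambda_i$ continue to refer. In particular $\lambda_{\min}(R)\ge\frac32\tau$, and $\|R\|_\infty\le1$ for small $\rho$. Take $X=(0,v,0)$. Then
$$Y=\big(-\mathrm{fl}(a_2)v,\ (\tau+\mathrm{fl}(b_2))v,\ -\mathrm{fl}(a_3)v\big)$$
is exactly representable, since $\tau+\mathrm{fl}(b_2)$ is a multiple of $2\rho u$ in $(\rho,2\rho)$.

The floating-point numbers in $[\frac14,\frac12)$ have spacing $u/2$. For small $\rho$, each stored zero is at distance less than $u/4$ from its nominal value $\nu$ at $t=0$. Hence the shifted matrix actually formed is $B+\nu I$ for every $t$. Lemma 4.2 supplies effective shifts $\mu_i^\circ$ and $\lambda_i^\circ$ *that do not depend on $t$*.

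*Step 2. The computed $x_2$.* By Lemma 4.2, the computed bracket for the middle row is
$$\hat p=d^\circ v+O(\rho u),\qquad d^\circ=\tau+b_2-\frac{a_2^2}{\tau+\lambda_1^\circ}-\frac{a_3^2}{\tau+\lambda_2^\circ}. \tag{4.10}$$
By (4.9), $d^\circ=d_2(\tau)(1+O(u/\tau))$, which is of order $\rho$.

Fix an arrangement. For a paired factor $F=(z+\lambda)/(z+\mu)$ put
$$\tilde F(z)=1+\frac{\mathrm{fl}(\tilde\lambda-\tilde\mu)}{z+\mu^\circ},\qquad F^\circ=\frac{\tau+\lambda+\mu^\circ-\mu}{\tau+\mu^\circ},\qquad M_F=\max\{1,\lambda/\mu\}.$$
For the unpaired factor put $\tilde F(z)=1/(z+\mu^\circ)$, $F^\circ=\tilde F(\tau)$ and $M_F=1/\mu$. In both cases
$$\hat F[w]=\tilde F(B)w+O(uM_F\|w\|),\qquad\|\tilde F(B)\|\le CM_F,\qquad\tilde F(\tau)=F^\circ\big(1+O(\rho u/\tau)\big).$$
The first relation follows from Lemma 4.2. The last uses $\mathrm{fl}(\tilde\lambda-\tilde\mu)=\lambda-\mu+O(\rho u)$.

The factor containing $\lambda_1$ satisfies $M_F\le C(\rho/\tau)F(\tau)$, and the other two satisfy $M_F\le CF(\tau)$. Thus $\rho\prod M_F\le C\rho/\tau$. Applying the three factors to (4.10) gives
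$$\hat x_2=\Phi(t)v+O(\rho u/\tau),\qquad\Phi(t)=d^\circ\prod F^\circ=1+O(u/\tau). \tag{4.11}$$

*Step 3. The choice of $t$.* By (4.9), $\partial_t\log d_2(\tau)=1/(3\tau+t)$. The derivatives of $a_2^2$ and $a_3^2$ are $O(\rho)$, so $\partial_t(d^\circ-d_2(\tau))=O(\rho u/\tau^2)$. Hence
$$\partial_t\log d^\circ=\frac{1+O(u/\tau)}{3\tau}.$$
Among the numbers $F^\circ$, only the one containing $\mu_1$ can depend on $t$. Its logarithmic derivative is zero if $\mu_1$ is unpaired. Otherwise it is
$$-\frac1{\tau+\lambda+\mu_1^\circ-\mu_1}\ge-\frac{1+O(u/\tau)}{6\tau}.$$
Therefore $\Phi'(t)\ge1/(7\tau)$ for every arrangement.

There are $36$ arrangements of $g_2$. For each of them, at most one of the $37$ values $t=iu/288$, $0\le i\le36$, satisfies $|\Phi(t)-1|<u/(4032\tau)$. So one value of $t$ violates this inequality for all arrangements. Now fix $\rho$ so small that the remainder in (4.11) has norm at most $10^{-4}u/\tau$. For this $t$,
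$$|v^{\mathrm T}(\hat x_2-v)|\ge cu/\tau.$$

*Step 4. The computed $x_1$.* The computed bracket for row $1$ is $a_2(\hat x_2-v)+O(ua_2)$. Lemma 4.2 gives
$$v^{\mathrm T}\hat x_1=\frac{a_2}{\tau+\lambda_1^\circ}\big(v^{\mathrm T}(\hat x_2-v)+O(u)\big).$$
This has modulus at least $c\sqrt\rho\,u\tau^{-3/2}$, whereas $x_1=0$ and $\|X\|=\sqrt2$. ∎

**Remark 4.3.** Partial fractions, as used for cyclic reduction in [6, 13], do not remove this loss. Write $g_2(z)=\sum_i\omega_i/(z+\mu_i)$, where
$$\omega_i=\frac{(\lambda_1-\mu_i)(\lambda_2-\mu_i)}{\prod_{s\ne i}(\mu_s-\mu_i)}>0.$$
The correctly rounded residues for the rounded matrix are $\omega_i(1+O(\rho u/\tau))$. So (4.11) holds with $\Phi=d^\circ\sum_i\omega_i/(\tau+\mu_i^\circ)$. Since $|\partial_t\omega_i|\le C\omega_i/\tau$, comparison with the derivative of $d_2(\tau)g_2(\tau)=1$ gives
$$\Phi'(t)=\frac{d_2(\tau)\omega_1}{(\tau+\mu_1)^2}+O(u/\tau^2)=\frac{1+O(\tau/\rho+u/\tau)}{6\tau}.$$
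Steps 3 and 4 then give an error at least $cu\tau^{-3/2}$ for some $t$.

### 4.3. The exact range of $\epsilon$

A *rule* chooses an arrangement, possibly depending on $B$, $R$, $Y$ and the table. For a rule, let $\mathcal E_{\rm ad}(n,\tau)$ be the supremum of $\|\hat X-X\|/\|X\|$ over all systems in $\mathcal S(n,\tau)$ with $Y\ne0$ and all admissible tables. Let $\mathcal E_{\rm cr}(n,\tau)$ be the same supremum for correctly rounded tables.

**Theorem 4.4.** *Let $n=2^k-1\ge7$, and let $\tau$ and $u/\tau$ be below an absolute constant. Every rule satisfies*
$$\mathcal E_{\rm ad}(n,\tau)\ge cu\tau^{-2},\qquad\mathcal E_{\rm cr}(n,\tau)\ge cu\tau^{-3/2},$$
*and the shifted arrangement satisfies $\mathcal E_{\rm cr}(n,\tau)\ge cu\tau^{-2}$. In particular, for fixed $n$, fixed $0<\epsilon<1$ and $\tau=u^{1-\epsilon}$, the following hold as $u\to0$.*

(a) *For the shifted arrangement, each of $\mathcal E_{\rm ad}$ and $\mathcal E_{\rm cr}$ tends to zero if and only if $\epsilon>\frac12$.*

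(b) *Some rule has $\mathcal E_{\rm ad}\to0$ if and only if $\epsilon>\frac12$.*

(c) *Some rule has $\mathcal E_{\rm cr}\to0$ if and only if $\epsilon>\frac13$, and then the aligned pairing does.*

*Proof.* The classes shrink as $\tau$ grows, so $\tau$ may be replaced by the power of two in $[\tau,2\tau)$. Theorem 4.2(b) with $\tilde\mu_1=\mathrm{fl}(\mu_1+u)$, Theorem 4.3, and Theorem 4.1 with $B=[\tau]$ give the three bounds for a block order $n_0\in\{3,7\}$. In these examples $\lambda_{\min}(R)\ge\frac32\tau$.

For $n>n_0$, append rows $i>n_0$ with $b_i=\frac14$, $a_i=\alpha$ and $y_i=0$, where $\alpha$ is a small power of two, and round the new zeros correctly. The enlarged system lies in $\mathcal S(n,\tau)$. As $\alpha\to0$, its solution tends to the old solution extended by zeros.

Since $n_0+1$ is a power of two, the functions $g_j$ and the computed right-hand sides of the first $n_0$ rows are unchanged. The only new terms in their back-substitution are $\hat f_{n_0+1,j}[\hat x_{n_0+1}]$, and no such term occurs in row $1$. Every factor increases norms by at most $C/\tau$, and $f_{n_0+1,j}$ contains the scalar factor $\alpha$. These terms therefore tend to zero with $\alpha$, uniformly in the arrangement. For small $\alpha$ they are absorbed by the remainders in (4.6) and (4.10), so the lower bounds persist.

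Statements (a)–(c) follow from these bounds and Theorem 3.1, because $u\tau^{-2}=u^{2\epsilon-1}$ and $u\tau^{-3/2}=u^{(3\epsilon-1)/2}$. ∎

**Remark 4.4.** At the value $\epsilon=\frac12$ used in [5], the worst-case error of the shifted arrangement stays above a positive constant however high the precision, whereas $u\kappa_2(\mathcal T)\le\sqrt u$. This does not contradict [5, Theorems 4.4 and 4.5], which concern single recurrences. The factor $n$ in Theorem 3.1 is not claimed to be optimal. No lower bound is claimed for the particular matrices $R$ of the Poisson or Legendre–Galerkin discretizations.

## Appendix A. The proof of Lemma 4.2

Put $s=\frac14+\tau+\nu$, $l=1/(4s)$ and $\pi=s-l/4$, regarded as functions of $\nu$. Then
$$(B+\nu I)^{-1}=\frac1\pi\begin{bmatrix}l\\1\end{bmatrix}\begin{bmatrix}l&1\end{bmatrix}+\frac1s\begin{bmatrix}1&0\\0&0\end{bmatrix}. \tag{A.1}$$
The elimination computes $\hat l=l(1+O(u))$ and $\hat\pi=\pi+O(u)$, both independent of $w$. Since $d\pi/d\nu\ge1$, there is $\nu^\circ=\nu+O(u)$ with $\pi(\nu^\circ)=\hat\pi$. The values of $s$ and $l$ at $\nu^\circ$ differ from those at $\nu$ by factors $1+O(u)$.

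The substitutions evaluate $x_2=(w_2+\hat lw_1)/\hat\pi$ and $x_1=(w_1+x_2/4)/s$. Their result is therefore obtained by applying (A.1) at $\nu^\circ$ to $w$, with each term multiplied by a factor $1+O(u)$. All terms of (A.1) are nonnegative. Hence the error is at most $Cu(B+\nu^\circ I)^{-1}|w|$ entrywise, and its norm is $O(u\|w\|/\nu)$. ∎
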